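\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\setlist[enumerate]{label=(\roman*)}

\DeclareMathOperator{\eco}{e-conv}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Marginals of evenly convex set-valued functions:\\ characterizations and facially exposed lifts}
\author{Claude}
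\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that every closed convex set in $\R^n$ is the projection of a closed convex set in $\R^{n(n+3)/2}$ all of whose faces are exposed, and that this lift can be taken semialgebraic when the given set is. We deduce that a set is a linear image of an evenly convex set if and only if it is obtained from a $\sigma$-compact convex set by deleting a family of faces. This determines the marginal functions of evenly convex set-valued optimization problems with finite dimensional parameter and image spaces. It also shows that facial exposedness is the exact condition on the closed marginal function which excludes a c-conjugate duality gap for inf-bounded problems. The dimension of the lift is asymptotically optimal among constructions based on a fixed continuous map, and no construction works in general with fewer than $n-3$ auxiliary variables.
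\end{abstract}

\section{Introduction}

An intersection of open half-spaces is called \emph{evenly convex} (e-convex, for short), after Fenchel \cite{Fe}. These are the sets that can be described by linear systems in which strict inequalities are allowed \cite{GJR}. Their sections and projections were examined in \cite{KMZ}, and the finite dimensional theory is collected in \cite{FGRV}. Functions with an e-convex epigraph were studied in \cite{RVP}. They have their own conjugation, called c-conjugation \cite{MLVP}, and a perturbational duality theory built on it (see, for instance, \cite{FGV}). Working in the lattice framework of Hamel \cite{Ha}, Fajardo \cite{Fa} carried even convexity, c-conjugation and the biconjugation theorem over to set-valued functions.

In duality theory, the biconjugation theorem is applied to the \emph{marginal function} of a problem, whose epigraph is a projection of the epigraph of the data. Even convexity is lost under projections. As is pointed out in \cite[Section 3]{Fa}, even the domain of an e-convex function may fail to be e-convex. One would therefore like to know which functions are marginals of e-convex problems, and when c-conjugation recovers them. For closed convex sets the first question has a classical answer: their projections are the convex $F_\sigma$ sets \cite{Kl}. Two more recent works are close to the e-convex case. Netzer \cite{Ne} showed that suitably parametrized families of faces can be deleted from a projected spectrahedron without leaving that class. Meyer \cite{Me} classified the families of convex sets that are closed under affine images, affine preimages and arbitrary intersections. In his setting infinitely many projections may be intersected, so the number of auxiliary variables is not bounded, and a half-line already generates all convex sets.

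The difficulty comes from non-exposed faces, because a strict inequality can only remove an exposed face. Our main result, Theorem~\ref{thm:lift}, eliminates all of them at once: \emph{every closed convex set in $\R^n$ is the projection of a facially exposed closed convex set in $\R^{n(n+3)/2}$}. Projected spectrahedra have facially exposed lifts, since spectrahedra are facially exposed \cite{RG}, but they do not include all convex semialgebraic sets \cite{Sc}. Passing to second moments is known to expose the old faces. However, it creates new non-exposed ones, already for a simplex of dimension four (see \cite[Theorems 2.7 and 2.10]{Ni}). We enlarge the set of second moments so that this does not happen. As far as we know, the existence of facially exposed lifts has not been established before, even for semialgebraic sets.

From this theorem we obtain a complete description of the linear images of e-convex sets and of the marginals of e-convex set-valued functions, together with a necessary and sufficient condition for exact c-conjugate duality. The decision space may be any reflexive Banach space, while the parameter and image spaces are finite dimensional. We also prove that no fixed number of auxiliary variables is enough, in contrast with the closed convex case, where one suffices.

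Section~\ref{sec:pre} fixes the notation and gathers some elementary facts. The lift is constructed in Section~\ref{sec:lift}. Linear images of e-convex sets are described in Section~\ref{sec:images}, and Section~\ref{sec:marg} treats marginal functions and duality. Section~\ref{sec:lower} contains two lower bounds for the dimension.

\section{Preliminaries}\label{sec:pre}

All spaces are real Banach spaces, and linear and affine maps are continuous. Euclidean norms are denoted by $|\cdot|$, and $\pi$ stands for the coordinate projection of $\R^n\times\R^k$ onto $\R^n$. We put
\[
N(n):=\frac{n(n+3)}{2}.
\]
A linear map $T$ is \emph{coercive on} a set $E$ if $E\cap T^{-1}(B)$ is bounded for every bounded set $B$. The recession cone of a closed convex set $D$ is $0^+D$.

A set $E$ is e-convex if and only if for each $q\notin E$ there is an affine function $w$ with $w(q)=0$ and $w>0$ on $E$. Closed convex sets are e-convex, and so are intersections and affine preimages of e-convex sets. The smallest e-convex set containing $E$ is denoted by $\eco E$.

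Let $D\subseteq\R^n$ be convex. A \emph{face} of $D$ is a nonempty convex subset which contains the endpoints of every segment of $D$ whose relative interior it meets. A face is \emph{exposed} if it is the zero set in $D$ of an affine function that is nonnegative on $D$. We call $D$ \emph{facially exposed} if all its faces are exposed. Each $x\in D$ lies in the relative interior of exactly one face, the smallest one containing $x$ (see \cite[Section 18]{Ro}), namely
\begin{equation}\label{eq:face}
F_D(x)=\{y\in D: x+t(x-y)\in D\text{ for some }t>0\}.
\end{equation}
By \eqref{eq:face}, the faces of an affine section of $D$ are sections of faces of $D$. Hence affine sections inherit facial exposedness.

\begin{definition}
A subset $S$ of a convex set $D$ is \emph{wholefaced in $D$} if $ts+(1-t)y\in S$ for all $s\in S$, $y\in D$ and $t\in(0,1]$. A convex set is \emph{wholefaced} if it is wholefaced in its closure.
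\end{definition}

We borrow the word from Motzkin. In the terminology of \cite{Me}, a wholefaced set is a convex set without semidents, and the behaviour of this property under projections is also used there.

\begin{lemma}\label{lem:whole}
Let $D$ be convex and $S\subseteq D$.
\begin{enumerate}
\item If $D\subseteq\R^n$, then $S$ is wholefaced in $D$ if and only if $D\setminus S$ is a union of faces of $D$.
\item Every e-convex set is wholefaced.
\item If $D\subseteq\R^n$ is closed and facially exposed, and $S$ is wholefaced in $D$, then $S$ is e-convex.
\item If $D$ is closed and $S$ is wholefaced in $D$, then $S+0^+D=S$.
\item Let $D=T(L)$, with $T$ linear and $L$ convex. If $E$ is wholefaced in $L$, then $T(E)$ is wholefaced in $D$. If $S$ is wholefaced in $D$, then $L\cap T^{-1}(S)$ is wholefaced in $L$, and its image is $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $S$ is wholefaced in $D$ and $x\in D\setminus S$, then $F_D(x)$ misses $S$, by \eqref{eq:face}. Conversely, a face containing $ts+(1-t)y$, with $t\in(0,1]$, contains $s$.

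(ii) An affine function which is positive on $E$ is nonnegative on $\cl E$. It is therefore positive at $ts+(1-t)y$ for $s\in E$, $y\in\cl E$ and $t\in(0,1]$.

(iii) Use (i), and remove each deleted face by one strict inequality.

(iv) For $s\in S$ and $r\in0^+D$, the point $s+r$ is the midpoint of $s$ and $s+2r\in D$.

(v) This follows directly from the definition.
\end{proof}

The next fact goes back to Klee \cite{Kl}. We include its short proof.

\begin{lemma}\label{lem:klee}
Every nonempty $\sigma$-compact convex set $D\subseteq\R^n$ is the projection of a closed convex subset of $\R^{n+1}$.
\end{lemma}

\begin{proof}
Write $D=\bigcup_{k\ge1}D_k$ with $D_k$ nonempty, compact and convex. Let $c_k=k(1+\max_{D_k}|x|)$ and
\[
D'=\conv\bigcup_{k\ge1}\big(D_k\times[c_k,\infty)\big).
\]
Then $D'$ projects onto $D$. Consider a sequence in $D'$ converging to $(x,z)$. Each term is a convex combination $\sum_{i=1}^{n+2}t_i(x_i,z_i)$ with $x_i\in D_{k_i}$ and $z_i\ge c_{k_i}$. Along a subsequence, every $t_i$ converges, and for each $i$ either $k_i$ is constant and $x_i$ converges, or $k_i\to\infty$. In the second case $t_i(1+|x_i|)\le t_iz_i/k_i\to0$. Summing the limits over the indices of the first kind, we get $\sum t_i=1$, $x=\sum t_ix_i$ and $z\ge\sum t_ic_{k_i}$. Thus $(x,z)\in D'$.
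\end{proof}

We finally recall some notions from \cite{Fa}. Let $Z=\R^m$ be ordered by a convex cone $K$ with $\{0\}\subsetneq K\subsetneq Z$, and let $K^*$ be its negative polar cone. For $f:X\to\mathcal P(Z)$ we write $f_K(x)=f(x)+K$ and $\epi_Kf=\gph f_K$. The function $f$ is \emph{$K$-convex}, \emph{$K$-closed} or \emph{$K$-e-convex} when $\epi_Kf$ is convex, closed or e-convex, respectively. It is \emph{proper} if $\dom f=\{x:f(x)\ne\emptyset\}$ is nonempty and $f$ never takes the value $Z$.

For $x^*,y^*\in X^*$, $z^*\in K^*\setminus\{0\}$ and $\alpha\in\R$, the \emph{c-conjugate} of $f$ is
\[
f^c(x^*,y^*,z^*,\alpha)=-\eco\bigcup_{x\in X}\big(f(x)+\{z:\langle z,z^*\rangle\le\langle x,x^*\rangle\}\big)
\]
if $\langle\cdot,y^*\rangle<\alpha$ on $\dom f$, and it is empty otherwise. Here $-Z=\emptyset$ and $-\emptyset=Z$. The \emph{biconjugate} is
\[
f^{cc'}(x)=\bigcap_{\dom f^c}\big(\{z:\langle x,x^*\rangle+\langle z,z^*\rangle\le0\}-f^c(x^*,y^*,z^*,\alpha)\big)
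\]
if $\langle x,y^*\rangle<\alpha$ for all $(x^*,y^*,z^*,\alpha)\in\dom f^c$, and it is empty otherwise. We only need the following properties.

\begin{proposition}[{\cite[Lemma 4 and Theorem 5]{Fa}}]\label{prop:fa}
Let $f_K$ be proper. Then $\gph f^{cc'}$ is an e-convex set containing $\epi_Kf$. If $f$ is $K$-e-convex, then $f^{cc'}=f_K$.
\end{proposition}

\section{Exposing all the faces of a convex set}\label{sec:lift}

For $x\in\R^n$ let $\hat x=(1,x)$, and let $e_0,\dots,e_n$ be the standard basis of $\R^{n+1}$. We identify $a\in\R^{n+1}$ with the affine function $a(x)=\langle a,\hat x\rangle$. Its norm $\|a\|$ is the maximum of $|a(x)|$ over the closed unit ball of $\R^n$.

The symmetric matrices $M$ of order $n+1$ with $M_{00}=1$ form an affine space, which we identify with $\R^{N(n)}$ in such a way that $Me_0=(1,\pi M)$. Let $P$ be the set of its positive semidefinite elements. We write $|M|$ for the Frobenius norm and put
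\[
M[a]:=\langle Ma,a\rangle,\qquad \nu(x):=\hat x\hat x^{\top},\qquad A(M):=\{y\in\R^n:\hat y\in\ran M\}.
\]
Thus $\nu(x)\in P$, $\pi\nu(x)=x$ and $\nu(x)[a]=a(x)^2$. For $M\in P$, the set $A(M)$ is an affine subspace containing $\pi M$, and the vectors $\hat y$ with $y\in A(M)$ span $\ran M$. Consequently,
\begin{equation}\label{eq:ker}
M[a]=0\iff a\text{ vanishes on }A(M).
\end{equation}

In the next definition and the two lemmas that follow it, $C$ is a nonempty compact convex subset of the unit ball of $\R^n$, and
\[
Q:=\{M\in P:\pi M\text{ is an interior point of }C\cap A(M)\text{ relative to }A(M)\}.
\]

\begin{definition}\label{def:adapted}
A lower semicontinuous convex function $\varphi:P\to[0,+\infty]$ is \emph{adapted} to $C$ if the following conditions hold:
\begin{enumerate}[label=(\alph*)]
\item $\varphi(\nu(x))=0$ for all $x\in C$.
\item $\varphi(M)=+\infty$ for all $M\in P\setminus Q$.
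\item For each $M\in Q$ there is an affine function $w$ with $w\le\varphi$ on $P$ and $w(M)=\varphi(M)$.
\end{enumerate}
\end{definition}

The important requirement is that (c) holds at every point of $Q$, including its boundary points. We achieve this with a family of affine functions whose supremum is attained whenever it is finite.

\begin{lemma}\label{lem:adapted}
There exists a function adapted to $C$.
\end{lemma}

\begin{proof}
For each integer $k\ge1$, let $\mathcal L_k$ be a finite subset of $\{l:\|l\|\le1\}$ that comes within $1/(5k^2)$ of every point of this ball. For an affine function $l$ put
\[
C_l=\{x\in C:l(x)\le0\},\qquad \mathcal A_l=\{a:a\ge1\text{ on }C_l\}.
\]
The set $\mathcal A_l$ is nonempty and closed. Since $C_l$ is compact and convex, strong separation shows that, for every affine subspace $A$,
\begin{equation}\label{eq:sep}
C_l\cap A=\emptyset\ \Longrightarrow\ \text{some }a\in\mathcal A_l\text{ vanishes on }A.
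\end{equation}
(If $C_l$ is empty, take $a=0$.) Let $\varphi$ be the supremum of the zero function and of the affine functions
\[
w_{k,l,a}(M)=k\,M[l]-k^2\,l(\pi M)-2k^3(1+\|a\|)\,M[a],\qquad k\ge1,\ l\in\mathcal L_k,\ a\in\mathcal A_l.
\]
It is convex and lower semicontinuous.

(a) Let $x\in C$. If $l(x)\ge0$, then $w_{k,l,a}(\nu(x))\le k\,l(x)(l(x)-k)\le0$. If $l(x)<0$, then $a(x)\ge1$, so $w_{k,l,a}(\nu(x))\le k+k^2-2k^3\le0$.

(b) Let $M\in P\setminus Q$, $x=\pi M$ and $A=A(M)$. There is an affine function $l$ such that
\[
\|l\|=\tfrac12,\qquad l\ge0\text{ on }C\cap A,\qquad l(x)\le0,\qquad l\not\equiv0\text{ on }A.
\]
Indeed, if $C\cap A$ is empty we take $l=-\frac12$. Otherwise we separate $x$ from $C\cap A$ by a hyperplane of $A$, which is possible because $M\notin Q$. By \eqref{eq:ker}, $M[l]>0$.

Choose $l_k\in\mathcal L_k$ within $1/(5k^2)$ of $l+1/(4k^2)$. Then $l_k>l$ on $C$ and $\|l_k-l\|\le k^{-2}$. In particular, $C_{l_k}\cap A=\emptyset$. By \eqref{eq:sep} and \eqref{eq:ker}, some $a\in\mathcal A_{l_k}$ satisfies $M[a]=0$. Hence
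\[
\varphi(M)\ge k\,M[l_k]-k^2l_k(x)\ge k\,M[l_k]-\max\{1,|x|\}.
\]
Since $M[l_k]\to M[l]>0$, we get $\varphi(M)=+\infty$.

(c) Let $M\in Q$, $x=\pi M$ and $A=A(M)$, and put $\|a\|_A=\max_{C\cap A}|a|$. As $C\cap A$ has interior points relative to $A$, the seminorms $\|a\|_A$ and $M[a]^{1/2}$ have the same kernel, so they are equivalent. Moreover, there is $\varepsilon>0$ with $x+\varepsilon(x-y)\in C\cap A$ for all $y\in C\cap A$. If $a\ge0$ on $C\cap A$, this gives $(1+\varepsilon)a(x)\ge\varepsilon a(y)$. We can therefore find $c\in(0,1)$ such that, for every $a$,
\begin{equation}\label{eq:est}
c\|a\|_A^2\le M[a]\le c^{-1}\|a\|_A^2,\qquad\text{and}\qquad a(x)\ge c\|a\|_A\ \text{ if }a\ge0\text{ on }C\cap A.
\end{equation}
Fix $k$ and $l\in\mathcal L_k$. We claim that $\sup_{a\in\mathcal A_l}w_{k,l,a}(M)$ is attained, and that it is nonpositive when $k\ge c^{-2}$.

Suppose first that $C_l\cap A=\emptyset$. The supremum is attained at the function $a$ given by \eqref{eq:sep}. Since $l>0$ on $C\cap A$ and $\|l\|_A\le1$, its value is
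\[
k\,M[l]-k^2l(x)\le k\|l\|_A\,(c^{-1}-kc),
\]
which is nonpositive for $k\ge c^{-2}$.

Suppose now that $C_l\cap A\ne\emptyset$. Every $a\in\mathcal A_l$ has $\|a\|_A\ge1$, so \eqref{eq:est} yields
\[
w_{k,l,a}(M)\le c^{-1}k+k^2-2ck^3(1+\|a\|).
\]
The right-hand side tends to $-\infty$ as $\|a\|\to\infty$. Thus the continuous function $a\mapsto w_{k,l,a}(M)$ attains its supremum on $\mathcal A_l$. The same bound is nonpositive for $k\ge c^{-2}$, and the claim is proved.

Only finitely many pairs $(k,l)$ have $k<c^{-2}$. Therefore the supremum defining $\varphi(M)$ is attained, either by some $w_{k,l,a}$ or by the zero function. This proves (c).
\end{proof}

For semialgebraic sets we use another formula. Its conditions on the columns of $M$ are of the kind introduced by Lov\'asz and Schrijver \cite{LS}.

\begin{lemma}\label{lem:semialg}
If $C$ is semialgebraic, there exists a function adapted to $C$ whose epigraph is semialgebraic.
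\end{lemma}

\begin{proof}
Let $\Gamma=\{t\hat x:t\ge0,\ x\in C\}$, a closed convex cone. For $M\in P$ and $r\ge1$ put
\[
\rho(M,r)=\max\{\dist(rMe_0+\sigma Me_i,\Gamma):1\le i\le n,\ \sigma=\pm1\}.
\]
This function is continuous and semialgebraic, and the same formula defines a finite convex function of $M$ on the whole matrix space. For $x\in C$ we have $\rho(\nu(x),\cdot)=0$, because $|x_i|\le1$.

A matrix $M\in P$ belongs to $Q$ if and only if $\Gamma$ contains a neighbourhood of $Me_0$ in $\ran M$. In that case $\rho(M,r)=0$ for all large $r$. Conversely, if $\rho(M,r)=0$ for some $r$, then $\Gamma$ contains the points $Me_0\pm Me_i/r$ for $1\le i\le n$. It then also contains $0$ and $2Me_0$, so $M\in Q$. Hence $\rho(M,\cdot)>0$ for $M\in P\setminus Q$.

The graph of $\rho$ is described by sign conditions on finitely many polynomials in $(M,r,y)$, of degree at most $d$, say. Fix $M\in P\setminus Q$. The graph of $\rho(M,\cdot)$ has empty interior in the plane. Hence each of its points is a zero of one of these polynomials that does not vanish identically in $(r,y)$. After division by a power of $y$, such a polynomial has the form $h_0(r)+yh_1(r,y)$ with $h_0\ne0$. For large $r$, its zeros with $0<y\le1$ satisfy $y\ge cr^{-d}$, where $c>0$ depends on $M$. Thus $r^{d+1}\rho(M,r)\to\infty$ as $r\to\infty$.

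Now let $\varphi(M)=\sup_{r\ge1}r^{d+1}\rho(M,r)$. Its epigraph is closed, convex and semialgebraic, and we have verified (a) and (b). For $M\in Q$ the supremum is attained at some $r$. A subgradient of $r^{d+1}\rho(\cdot,r)$ at $M$ then gives (c).
\end{proof}

\begin{theorem}\label{thm:lift}
Let $D\subseteq\R^n$ be a nonempty closed convex set. There exists a facially exposed closed convex set $L\subseteq\R^{N(n)}$ such that $\pi(L)=D$ and $\pi$ is coercive on $L$. If $D$ is semialgebraic, $L$ can be chosen semialgebraic. If $D$ is compact, then $L$ is compact and can be chosen to contain $\nu(D)$.
\end{theorem}

\begin{proof}
Assume first that $D=C$ is compact. A dilation of $\R^n$ induces a diagonal congruence of matrices which is compatible with $\pi$ and $\nu$, so we may suppose that $C$ lies in the unit ball. Take a function $\varphi$ adapted to $C$, and define
\[
L=\{M\in P:\varphi(M)+|M|^2\le4\}.
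\]
This set is compact and convex. Since $|\nu(x)|\le2$ on $C$, we have $\nu(C)\subseteq L\subseteq Q$, and so $\pi(L)=C$. We must show that $F_L(M)$ is exposed for each $M\in L$.

Suppose that $\varphi(M)+|M|^2=4$. Take $w$ as in Definition~\ref{def:adapted}(c), and consider the affine function
\[
v(M')=4-w(M')-2\tr(MM')+|M|^2.
\]
Then $v(M)=0$. For every $M'\in L$,
\[
v(M')=4-w(M')-|M'|^2+|M'-M|^2\ge|M'-M|^2.
\]
Thus $\{M\}$ is an exposed face, and it equals $F_L(M)$.

Suppose that $\varphi(M)+|M|^2<4$. Let $\Pi$ be the orthogonal projection onto $\ker M$. The function $M'\mapsto\tr(\Pi M')$ is nonnegative on $L$ and exposes the face
\[
F=\{M'\in L:\ran M'\subseteq\ran M\},
\]
which contains $M$. Take $M'\in F$ and put $M_t=M+t(M-M')$. For small $|t|$, the matrix $M_t$ belongs to $P$ and has the same range as $M$. Then $A(M_t)=A(M)$, and $\pi M_t$ is a point of this affine subspace close to $\pi M$. Hence $M_t\in Q$. The convex function $t\mapsto\varphi(M_t)$ is therefore finite on an open interval around $0$, so it is continuous there. It follows that $M_t\in L$ for small $t>0$. By \eqref{eq:face}, $M'\in F_L(M)$. Hence $F_L(M)=F$, and the compact case is settled.

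Assume next that $D$ contains no line. The closed cone $\Gamma$ generated by $\{1\}\times D$ is pointed, and $D=\{x:\hat x\in\Gamma\}$. Since $\Gamma$ has a compact base, there are a linear automorphism $B$ of $\R^{n+1}$ and a compact convex set $C\subseteq\R^n$ with $\Gamma=\{tB\hat x:t\ge0,\ x\in C\}$. Let $L_0$ be the lift of $C$ constructed above, and let $\Lambda=\R_+L_0$. The faces of this closed cone are $\{0\}$ and the cones over the faces of $L_0$, so they are exposed.

The linear map $T(M)=BMe_0$ sends the symmetric matrices onto $\R^{n+1}$, and it sends $\Lambda$ onto $\Gamma$. It does not vanish on the compact set $L_0$, so $|T(M)|\ge c|M|$ on $\Lambda$ for some $c>0$. The section
\[
L=\{M\in\Lambda:\langle T(M),e_0\rangle=1\}
\]
is facially exposed, lies in an affine space of dimension $N(n)$, and is mapped coercively onto $\{1\}\times D$. In suitable affine coordinates this map is $\pi$.

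In general, $D$ is the product of its lineality space and a closed convex set without lines. We lift the second factor and add zero coordinates if necessary. All these operations preserve semialgebraic sets, so Lemma~\ref{lem:semialg} gives the remaining assertion.
\end{proof}

\begin{remark}
The construction of $\Lambda$ also shows that every closed convex cone in $\R^d$ is a linear image of a facially exposed closed convex cone in $\R^{d(d+1)/2}$.
\end{remark}

\section{Characterizing linear images of e-convex sets}\label{sec:images}

For a nonempty set $S\subseteq\R^n$ we put
\[
S^\flat:=\{y\in\R^n:ts+(1-t)y\in S\text{ for all }s\in S,\ t\in(0,1]\}.
\]
This set is convex. Indeed, let $y,y'\in S^\flat$ and $s\in S$, and let $t>0$ and $\alpha,\beta\ge0$ have sum $1$. Then $s'=(ts+\alpha y)/(t+\alpha)$ belongs to $S$, and so does $ts+\alpha y+\beta y'=(t+\alpha)s'+\beta y'$.

\begin{theorem}\label{thm:images}
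Let $S\subseteq\R^n$ be nonempty. The following statements are equivalent:
\begin{enumerate}
\item $S$ is a linear image of an e-convex subset of a reflexive Banach space.
\item $S$ is obtained from a $\sigma$-compact convex set by deleting a family of its faces.
\item There is an $F_\sigma$ set $G$ with $S\subseteq G\subseteq S^\flat$.
\item $S$ is the projection of an e-convex subset of $\R^{N(n+1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii) Let $S=T(E)$. The set $\cl E$ is a countable union of weakly compact sets, so the convex set $D=T(\cl E)$ is $\sigma$-compact. By Lemma~\ref{lem:whole}(ii) and (v), $S$ is wholefaced in $D$. Now apply Lemma~\ref{lem:whole}(i).

(ii)$\Rightarrow$(iii) By Lemma~\ref{lem:whole}(i), the given $\sigma$-compact set can be taken as $G$.

(iii)$\Rightarrow$(iv) The set $D=\conv G$ is $\sigma$-compact and contained in $S^\flat$, so $S$ is wholefaced in $D$. By Lemma~\ref{lem:klee} and Theorem~\ref{thm:lift}, $D=\pi(L)$ for a facially exposed closed convex set $L\subseteq\R^{N(n+1)}$. By Lemma~\ref{lem:whole}(v) and (iii), the set $L\cap\pi^{-1}(S)$ is e-convex and projects onto $S$.

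(iv)$\Rightarrow$(i) This is immediate.
\end{proof}

When the auxiliary variables are kept bounded, the $\sigma$-compact set can be replaced by $\cl S$.

\begin{theorem}\label{thm:coercive}
Let $S\subseteq\R^n$ be nonempty and convex. The following statements are equivalent:
\begin{enumerate}
\item $S=T(E)$, where $E$ is an e-convex subset of a reflexive Banach space and $T$ is linear and coercive on $E$.
\item $S$ is wholefaced.
\item $S=\pi(E)$, where $E\subseteq\R^{N(n)}$ is e-convex and $\pi$ is coercive on $E$.
\end{enumerate}
If $S$ is bounded, they are also equivalent to
\begin{equation}\label{eq:formula}
S=\pi\big(\eco\nu(S)\big).
\end{equation}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii) If $x_j\in E$ and $Tx_j\to y$, then $(x_j)$ is bounded. It has a weak cluster point $x\in\cl E$, and $Tx=y$. Thus $T(\cl E)=\cl S$, and Lemma~\ref{lem:whole}(ii) and (v) apply.

(ii)$\Rightarrow$(iii) Let $L$ be the lift of $\cl S$ given by Theorem~\ref{thm:lift}, and take $E=L\cap\pi^{-1}(S)$. This set is e-convex by Lemma~\ref{lem:whole}(v) and (iii).

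(iii)$\Rightarrow$(i) This is immediate.

If $S$ is bounded and wholefaced, the set $E$ above contains $\nu(S)$, which gives \eqref{eq:formula}. Conversely, \eqref{eq:formula} implies (iii), since $\eco\nu(S)$ is bounded.
\end{proof}

The class described in Theorem~\ref{thm:images} is larger than the union of the e-convex sets and the convex $F_\sigma$ sets, but it does not contain every convex Borel set.

\begin{example}
Let $D\subseteq\R^3$ be the sum of a closed disc and a closed ball. The rims of its two flat faces consist of extreme points that are not exposed. Deleting a non-Borel subset of one rim gives a set which is neither e-convex nor $F_\sigma$. It is wholefaced, so it is the projection of a bounded e-convex set.
\end{example}

\begin{example}
Let $h$ take the value $1$ on a countable dense subset of the unit circle, and the value $2$ on the rest of the circle. The Borel set
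\[
S=\{(u,t)\in\R^2\times\R:|u|<1,\ 0<t<3\}\cup\{(u,h(u)):|u|=1\}
\]
is convex. If $|u|=1$ and $(u,t)\in S^\flat$, then the midpoint of $(u,t)$ and $(u,h(u))$ lies in $S$, so $t=h(u)$. Condition (iii) of Theorem~\ref{thm:images} would therefore make $\{u:h(u)=2\}$ an $F_\sigma$ set, contrary to Baire's theorem. Hence $S$ cannot be described by a linear system with finitely many auxiliary variables, however many strict or weak inequalities are used.
\end{example}

\section{C-conjugating marginal functions}\label{sec:marg}

In this section $X$ denotes a reflexive Banach space, $U=\R^n$ and $Z=\R^m$. A perturbation function $\Phi:X\times U\to\mathcal P(Z)$ defines, for each $u\in U$, the problem of minimizing $\Phi(\cdot,u)$. Infima in the lattice of upper sets are unions, so its \emph{marginal function} is
\[
p_\Phi(u):=\bigcup_{x\in X}\big(\Phi(x,u)+K\big).
\]
The graph of $p_\Phi$ is the projection of $\epi_K\Phi$ onto $U\times Z$.

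\begin{theorem}\label{thm:marginal}
Let $p:U\to\mathcal P(Z)$ have nonempty domain. The following statements are equivalent:
\begin{enumerate}
\item $p=p_\Phi$ for some $X$ and some $K$-e-convex function $\Phi$.
\item $\gph p$ is obtained from a $\sigma$-compact convex set by deleting a family of its faces, and $p(u)+\cl K=p(u)$ for all $u\in U$.
\item There are an e-convex set $E\subseteq\R^{N(n+m+1)}$ and linear maps $T_1,T_2$ such that
\[
p(u)=\{T_2x:x\in E,\ T_1x=u\}+\cl K\qquad\text{for all }u\in U.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii) The first assertion follows from Theorem~\ref{thm:images}. The recession cone of $\cl\epi_K\Phi$ is closed, so it contains $\{0\}\times\{0\}\times\cl K$. Lemma~\ref{lem:whole}(ii) and (iv) give the second assertion.

(ii)$\Rightarrow$(iii) By Theorem~\ref{thm:images}, $\gph p=\{(T_1x,T_2x):x\in E\}$ for such a set $E$. Adding $\cl K$ does not change the values of $p$.

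(iii)$\Rightarrow$(i) Let $\Phi$ be the function with graph $\{(x,u,z):x\in E,\ u=T_1x,\ z-T_2x\in\cl K\}$. This set is e-convex and equals $\epi_K\Phi$, and $p_\Phi=p$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:images} also describes effective domains. The domain of a $K$-e-convex function on $\R^n$ is a projection of its $K$-epigraph. Conversely, let $S=\pi(E)$ with $E\subseteq\R^n\times\R^k$ e-convex, and take $Z=\R^k\times\R$ and $K=\{0\}\times\R_+$. Then $S$ is the domain of the $K$-e-convex function with graph $E\times\R_+$.
\end{remark}

It follows from the definitions that
\[
p_\Phi^c(u^*,v^*,z^*,\alpha)=\Phi^c\big((0,u^*),(0,v^*),z^*,\alpha\big).
\]
Thus $p_\Phi^{cc'}(u)$ is the value of the dual problem built from $\Phi^c$, and the equality $p_\Phi^{cc'}=p_\Phi$ means that there is no duality gap at any parameter. We say that $\Phi$ is \emph{inf-bounded} if the projection onto $U\times Z$ is coercive on $\epi_K\Phi$. For $K$-closed $K$-convex data, this assumption makes $\gph p_\Phi$ closed, so there is no gap when $p_\Phi$ is proper. For e-convex data the outcome depends on the faces of $\cl\gph p_\Phi$.

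\begin{theorem}\label{thm:duality}
Let $g:U\to\mathcal P(Z)$ be $K$-closed and $K$-convex, with $g_K$ proper. The following statements are equivalent:
\begin{enumerate}
\item $\epi_Kg$ is facially exposed.
\item $p_\Phi^{cc'}=p_\Phi$ for every $X$ and every inf-bounded $K$-e-convex function $\Phi$ with $\cl\gph p_\Phi=\epi_Kg$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii) By Theorem~\ref{thm:coercive}, $\gph p_\Phi$ is wholefaced in $\epi_Kg$. It is therefore e-convex, by Lemma~\ref{lem:whole}(iii). The function $p_\Phi=(p_\Phi)_K$ is proper, so Proposition~\ref{prop:fa} applies.

(ii)$\Rightarrow$(i) Suppose that $D=\epi_Kg$ has a non-exposed face $F$. The set $S=D\setminus F$ is wholefaced and $\cl S=D$. It is not e-convex, because an affine function that is positive on $S$ and vanishes at a point of $\ri F$ would expose $F$. By Proposition~\ref{prop:fa}, it is enough to find an inf-bounded $K$-e-convex function $\Phi$ with $\gph p_\Phi=S$.

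Let $R=0^+D$, $V=R\cap(-R)$ and $S_0=S\cap V^\perp$. The set $S_0$ is wholefaced, and Lemma~\ref{lem:whole}(iv) gives $S=S_0+R$. By Theorem~\ref{thm:coercive}, $S_0=\pi(E)$, where $E\subseteq X=\R^{N(n+m)}$ is e-convex and $\pi$ is coercive on $E$. Define $\Phi$ by
\[
\gph\Phi=\{(x,\zeta)\in X\times(U\times Z):x\in E,\ \zeta-\pi x\in R\}.
\]
This set is e-convex. It equals $\epi_K\Phi$, since $\{0\}\times K\subseteq R$, and we have $\gph p_\Phi=S$.

Finally, let $(x_j,\zeta_j)\in\gph\Phi$ with $(\zeta_j)$ bounded. If $|\pi x_j|\to\infty$ along a subsequence, then $\pi x_j/|\pi x_j|$ has a cluster point of norm one in $R\cap(-R)\cap V^\perp=\{0\}$, which is impossible. Hence $(\pi x_j)$ is bounded, and so is $(x_j)$. Thus $\Phi$ is inf-bounded.
\end{proof}

\begin{example}
The gap may occur at an interior point of the domain. Let $X=U=Z=\R$, $K=\R_+$ and
\[
\gph\Phi=\{(x,u,z):z\ge x^2,\ u\le x,\ z+x-u>0\}.
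\]
Then $\Phi$ is inf-bounded and $K$-e-convex. We have $p_\Phi(u)=[\max\{u,0\}^2,\infty)$ for $u\ne0$, while $p_\Phi(0)=(0,\infty)$. The only line supporting $\gph p_\Phi$ at the origin is $z=0$, and it meets this graph. Hence $0\in p_\Phi^{cc'}(0)\setminus p_\Phi(0)$. The dual value contains the lower bound $0$, although the primal problem does not attain it.
\end{example}

\section{Counting the auxiliary variables}\label{sec:lower}

Formula \eqref{eq:formula} uses the same map $\nu$ for all sets. We first show that its dimension $N(n)\sim n^2/2$ is asymptotically optimal among such maps. Topological obstructions of a related kind are known for neighborly embeddings \cite{KW}. We use the following consequence of Hurewicz's theorem \cite[Theorem VI 7]{HW}: a continuous map from a compact convex set into a Euclidean space of smaller dimension has an infinite fibre.

\begin{theorem}\label{thm:quadratic}
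Let $\psi:\R^n\to\R^s$ be continuous, with $\pi\circ\psi$ equal to the identity. If $S=\pi(\eco\psi(S))$ for every bounded wholefaced set $S\subseteq\R^n$, then $s>n(n-1)/2$.
\end{theorem}

\begin{proof}
Let $F\ne C$ be a face of a compact convex set $C$, and take $q\in\ri\conv\psi(F)$. Since $\pi q\in F$, the hypothesis gives $q\notin\eco\psi(C\setminus F)$. So some affine function $w$ vanishes at $q$ and is positive on $\psi(C\setminus F)$. By continuity $w\ge0$ on $\psi(C)$, and hence
\begin{equation}\label{eq:star}
w\circ\psi=0\text{ on }F,\qquad w\circ\psi>0\text{ on }C\setminus F.
\end{equation}

Let $\delta(d)$ be the least value of $\dim\aff\psi(V)$, where $V$ runs over the nonempty relatively open subsets of the $d$-dimensional affine subspaces of $\R^n$. Then $\delta(0)=0$ and $\delta(n-1)<s$. It is enough to prove that
\[
\delta(d)\ge\delta(d-1)+d\qquad(1\le d\le n-1).
\]
Suppose that this fails for some $d$, and let $V$ attain $\delta(d)$. On a $(d+1)$-dimensional affine subspace containing $V$, choose coordinates $(y,r,t)\in\R^{d-1}\times\R\times\R$ such that $[-1,1]^d\times\{0\}\subseteq V$. Choose $y_0,\dots,y_m\in(-1,1)^{d-1}$ so that the points $\psi(y_i,0,0)$ form an affine basis of $\aff\psi\big((-1,1)^{d-1}\times\{(0,0)\}\big)$. Then $m\ge\delta(d-1)$. Applying $\pi$, we see that the $y_i$ affinely span $\R^{d-1}$.

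Consider the map
\[
(h,\lambda)\longmapsto\sum_{i=0}^m\lambda_i\,\psi(y_i,h(y_i),0)\in\aff\psi(V).
\]
Here $h$ runs over a closed ball around $0$ in the $d$-dimensional space of affine functions on $\R^{d-1}$. We take the ball so small that the points $(y_i,h(y_i),0)$ lie in $V$ and have affinely independent images. The vector $\lambda$ runs over a closed $m$-dimensional ball in the relative interior of the standard simplex.

Since $d+m>\delta(d)$, some fibre is infinite. It contains a point $(h,\lambda)$ and a sequence of other points $(h_j,\lambda^j)$ converging to it. Affine independence implies $h_j\ne h$. Replacing the coordinate $r$ by $r-h(y)$, we may assume that $h=0$. With $r_{ij}=h_j(y_i)$, we have $r_{ij}\to0$ as $j\to\infty$ and
\begin{equation}\label{eq:dep}
\sum_i\lambda_i^j\,\psi(y_i,r_{ij},0)=\sum_i\lambda_i\,\psi(y_i,0,0).
\end{equation}
Applying $\pi$ gives $\sum_i\lambda^j_ir_{ij}=0$. For fixed $j$ the $r_{ij}$ are not all zero, so one of them is negative. Let $q_j=\psi(y_i,r_{ij},0)$ for such an index $i$.

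After discarding finitely many $j$, we may assume that $|r_{ij}|\le1$ and that all tails of $(q_j)$ have the same affine hull $Y$. There are numbers $\varepsilon_j>0$ such that every affine function $w$ with $w(q_j)=O(\varepsilon_j)$ vanishes on $Y$. To see this, split $(q_j)$ into consecutive finite blocks, each with affine hull $Y$. Fix a norm on the affine functions on $Y$. It is bounded by a constant $\gamma_l>0$ times the maximum modulus on the $l$-th block, and we take $\varepsilon_j=1/(l\gamma_l)$ on that block.

Choose a continuous convex function $\theta:[-1,1]\to[0,1]$, vanishing exactly on $[-1,0]$, such that
\[
|\psi(y_i,r_{ij},\theta(r_{ij}))-\psi(y_i,r_{ij},0)|\le\varepsilon_j\qquad\text{for all }i,j.
\]
One can take $\theta(r)=\sum_{l\ge1}2^{-l}c_l\max\{r-1/l,0\}$ with sufficiently small $c_l\in(0,1]$, because only finitely many $r_{ij}$ exceed $1/l$. Put
\[
C=\{(y,r,t):(y,r)\in[-1,1]^d,\ \theta(r)\le t\le1\},\qquad F=C\cap\{r=t=0\}.
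\]
The set $F$ is a face of the face $C\cap\{t=0\}$, so it is a face of $C$. Take $w$ as in \eqref{eq:star}. It vanishes at the right-hand side of \eqref{eq:dep}, and therefore
\[
\sum_i\lambda_i^j\,w\big(\psi(y_i,r_{ij},\theta(r_{ij}))\big)=O(\varepsilon_j).
\]
All terms are nonnegative, the weights are bounded away from zero, and one term involves $q_j$. Hence $w(q_j)=O(\varepsilon_j)$, so $w$ vanishes on $Y$. But $w(q_j)>0$ by \eqref{eq:star}, a contradiction.
\end{proof}

If the lift may be tailored to the set, the number of auxiliary variables must still grow with $n$. The body used below follows the idea of the universal convex set of Grz\k{a}\'slewicz \cite{Gr}. The count of parameters is in the spirit of lower bounds for the extension complexity of generic polytopes (see \cite{Pa}).

\begin{theorem}\label{thm:linear}
For every $n\ge4$ there is a bounded wholefaced set $S\subseteq\R^n$ which is not a linear image of any e-convex subset of $\R^{2n-4}$. Moreover, $\cl S$ is not a linear image of any facially exposed closed convex subset of $\R^{2n-4}$.
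\end{theorem}

\begin{proof}
Put $d=n-2$, $s=2n-4$ and $\mu=s(s+1)+1$.

\emph{The convex body.} Cutting off a vertex of a simple polytope keeps it simple. Every face of positive dimension survives, and each face of dimension at least two through that vertex gains a facet. Start with a $d$-simplex and mark it. For $j=d,d-1,\dots,2$, cut off vertices until each marked $j$-face $H$ has at least $\mu$ facets. Then mark $\mu$ facets $F$ of each such $H$, and call the pairs $(F,H)$ \emph{marked pairs}.

We obtain a simple polytope with an irredundant description $G(b)=\{y\in\R^d:\langle a_i,y\rangle\le b_i,\ i\in I\}$. Its combinatorial type is constant while $b$ ranges over a small cube $\Omega\subseteq\R^I$. Write $H(b)$ for the face corresponding to $H$. For each marked pair $(F,H)$, fix an index $i$ with $F(b)=\{y\in H(b):\langle a_i,y\rangle=b_i\}$. For a given $H$, these indices form a set $J(H)$ with $\mu$ elements.

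Let $\beta:[0,1]\to\Omega$ be a continuous surjection, and put
\[
H_\tau=\{(\tau,\tau^2)\}\times H(\beta(\tau)),\qquad C=\conv\bigcup_{\tau\in[0,1]}G_\tau\subseteq\R^2\times\R^d.
\]
The set $C$ is compact and has interior points. The $G_\tau$ are pairwise disjoint faces of $C$, exposed by the tangents to the parabola. So every $H_\tau$ is a face of $C$.

\emph{A property of all lifts.} Let $L\subseteq\R^s$ be closed and convex, with $\pi(L)\subseteq C$. Write $\tilde H_\tau=L\cap\pi^{-1}(H_\tau)$. Call $\tau$ \emph{regular for $L$} if $G_\tau\subseteq\pi(L)$ and, for every marked pair $(F,H)$, some affine function $w\ge0$ on $L$ vanishes on $\tilde F_\tau$ but not on all of $\tilde H_\tau$. We claim that the image under $\beta$ of the set of regular parameters is Lebesgue null.

Let $\tau$ be regular, and put $e(H)=\dim\tilde H_\tau-\dim H$. Then $0\le e(H)\le s-n=d-2$. For a marked pair we have $\dim\tilde F_\tau<\dim\tilde H_\tau$, so $e(F)\le e(H)$. A chain of marked pairs from $G$ down to an edge has $d-1$ steps, so $e$ cannot decrease at every step. Hence there is a marked face $H$, of dimension at least two, such that $e(F)=e(H)$ for all $\mu$ marked pairs $(F,H)$.

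Take one of these pairs, with index $i$ and function $w$. Then $\aff\tilde F_\tau$ is a hyperplane of $\aff\tilde H_\tau$. Let $y(q)$ be the $\R^d$-component of $\pi q$. Both $w$ and $\beta_i(\tau)-\langle a_i,y(\cdot)\rangle$ vanish on that hyperplane, and both are nonnegative and not identically zero on $\tilde H_\tau$. After multiplying $w$ by a positive number, they agree on $\aff\tilde H_\tau$. Let $\Pi_\tau$ be the orthogonal projection of $\R^s$ onto this affine subspace. Since $w\ge0$ on $L$, there is an integer $\kappa$ such that
\begin{equation}\label{eq:lip}
\langle a_i,y(q)\rangle-\beta_i(\tau)\le\kappa\,|q-\Pi_\tau q|\qquad(q\in L,\ i\in J(H)).
\end{equation}
Increase $\kappa$ so that each of these $\mu$ sets $\tilde F_\tau$ contains a point of norm at most $\kappa$.

Suppose that two regular parameters $\tau,\tau'$ lead to the same $H$ and $\kappa$. Applying \eqref{eq:lip} to a point of $\tilde F_{\tau'}$ of norm at most $\kappa$, and then exchanging $\tau$ and $\tau'$, we get
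\[
|\beta_i(\tau')-\beta_i(\tau)|\le\kappa\max_{|q|\le\kappa}|\Pi_{\tau'}q-\Pi_\tau q|\qquad(i\in J(H)).
\]
For these parameters, $(\beta_i(\tau))_{i\in J(H)}$ is thus a Lipschitz function of the affine map $\Pi_\tau$. Such maps lie in a space of dimension $s(s+1)<\mu$, so the values form a null subset of $\R^\mu$. The corresponding vectors $\beta(\tau)$ then form a null subset of $\Omega$. There are countably many pairs $(H,\kappa)$, and the claim follows. In particular, continuum many parameters are not regular for $L$.

\emph{The deleted faces.} There are only continuum many closed subsets of $\R^s$. By transfinite recursion we assign to each $L$ as above a parameter $\tau(L)$ that is not regular for it, with different parameters for different sets. If $G_{\tau(L)}\not\subseteq\pi(L)$, we delete nothing from $G_{\tau(L)}$. Otherwise we choose a marked pair $(F,H)$ for which the required function $w$ does not exist, and we delete $F_{\tau(L)}$. Let $S$ be what remains of $C$. It is wholefaced, and $\cl S=C$.

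Suppose that $S$ is a linear image of an e-convex set $E\subseteq\R^s$. Since $S$ has interior points, we may change coordinates so that $S=\pi(E)$. Let $L=\cl E$ and $\tau=\tau(L)$. If nothing was deleted from $G_\tau$, then $G_\tau\subseteq S\subseteq\pi(L)$, contrary to the construction. So a face $F_\tau$ was deleted, and $\tilde F_\tau$ is nonempty and disjoint from $E$.

Take $q\in\ri\tilde F_\tau$ and an affine function $w$ with $w(q)=0$ and $w>0$ on $E$. Then $w\ge0$ on $L$, so $w$ vanishes on $\tilde F_\tau$. It does not vanish on all of $\tilde H_\tau$, which meets $E$ because $H_\tau\setminus F_\tau\subseteq S$. This contradicts the choice of $(F,H)$.

Finally, a facially exposed closed convex lift of $C$ in $\R^s$ would give an e-convex lift of $S$, by Lemma~\ref{lem:whole}(v) and (iii).
\end{proof}

\begin{remark}
For $n\ge4$, the least dimension that can replace $N(n)$ in Theorem~\ref{thm:coercive}(iii), or in the first assertion of Theorem~\ref{thm:lift}, lies between $2n-3$ and $n(n+3)/2$. We have not determined its order of growth. By Theorem~\ref{thm:quadratic}, a subquadratic bound cannot come from a single continuous map.
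\end{remark}

\end{document}
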